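# The Tight Price of Unknown Transition in Adversarial Linear Mixture MDPs with Arbitrary Loss Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with bandit feedback and an unknown linear mixture transition, when an oblivious adversary picks the losses from an arbitrary known class. Suppose some algorithm has regret $r\sqrt K$ on this class whenever the transition is known. We give a black-box reduction, OPIE, whose high-probability regret under unknown transition is

$$(1+\varepsilon)\,r\sqrt K+\widetilde O\big((d^{3/4}H\sqrt r+dH^{3/2})\sqrt K\big)$$

up to a lower-order term. Here $d$ is the feature dimension, $H$ the episode length and $K$ the number of episodes. We also prove that all three terms are necessary, already for $H=2$. Hence the costs of bandit feedback and unknown transition do not simply add. A loss class can have regret $\widetilde O(d\sqrt K)$ under either difficulty alone and $\widetilde\Omega(d^{5/4}\sqrt K)$ under both. The smallest additive price valid for all loss classes is $d^{3/2}\sqrt K$.

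## 1 Introduction

Linear mixture Markov decision processes (MDPs) describe an unknown transition by $d$ parameters per stage (Ayoub et al., 2020). With known losses, their minimax regret is $\widetilde\Theta(dH^{3/2}\sqrt K)$, however large the state space is (Zhou et al., 2021). The same rate is attainable for adversarial losses that are fully revealed after each episode (He et al., 2022).

Under bandit feedback the losses must be explored as well. For unstructured losses on $S$ states and $A$ actions, Zhao et al. (2023) obtained regret $\widetilde O(dS^2\sqrt K+\sqrt{HSAK})$, and Li et al. (2024) improved the first term. These bounds are sums of a cost for learning the transition and the regret under *known* transition. Zhao et al. closed by asking whether structure in the losses can remove $S$ and $A$. Their analysis is tied to one loss estimator, so it does not say which structures suffice, or whether the sum reflects a general law. We address the general question:

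*If a class of losses is learnable with regret $R$ under known transition, what is its regret under an unknown linear mixture transition?*

We answer it with a reduction and a lower bound that matches it for constant horizon (Table 1).

- Every loss structure that works under known transition works under unknown transition, at an extra cost with no polynomial dependence of its own on $S$ or $A$. If $R(K)=rK^\alpha$ with $\alpha>1/2$, even the leading constant $r$ is preserved.
- If $R(K)=r\sqrt K$ and $H=2$, the worst case over loss classes is $\widetilde\Theta((r+d^{3/4}\sqrt r+d)\sqrt K)$. The middle term dominates when $\sqrt d<r<d^{3/2}$, so the expected law $(r+d)\sqrt K$ is false.

**Table 1:** Regret for adversarial linear mixture MDPs with bandit feedback, omitting lower-order terms. The first two rows also allow adaptive adversaries.

| Algorithm | Loss class | Regret |
|---|---|---|
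| Zhao et al. (2023) | Unstructured | $\widetilde O(\sqrt{HSAK}+dS^2\sqrt K)$ |
| Li et al. (2024); Li & Tsuchiya (2026a) | Unstructured | $\widetilde O(\sqrt{HSAK}+d\sqrt{HS^3K})$ |
| OPIE **(this paper)** | Any, with known-transition regret $r\sqrt K$ | $(1+\varepsilon)r\sqrt K+\widetilde O((d^{3/4}H\sqrt r+dH^{3/2})\sqrt K)$ |
| Lower bound **(this paper)** | Worst such class, $H=2$ | $\widetilde\Omega((r+d^{3/4}\sqrt r+d)\sqrt K)$ |

A black-box reduction faces two obstacles, and each would normally multiply $R$ by about $\sqrt{dH}$.

First, the estimated model changes about $dH$ times, and every change restarts the black box. We confine the restarts to a short initial phase with exaggerated optimism, and then freeze a pessimistic model. If the best policy was poorly explored, the first phase earned negative regret against it, and this pays for the pessimism.

Second, the black box expects trajectories from the model it was given, not from the real environment. We pass the real trajectories through a rejection filter. The law of the resulting *imaginary episodes* is within a constant factor of the required law over the entire run.

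## 2 Related Work

**RL with linear function approximation.** Cai et al. (2020) and He et al. (2022) treat adversarial linear mixture MDPs with full information. Table 1 lists the bandit results. Liu et al. (2026) obtain efficient $\sqrt K$ regret in the different model of linear MDPs. The closest general result is that of Liu et al. (2025). For convex loss classes, they bound the regret through the decision-estimation coefficient of the stochastic problem and the log-cardinalities of the policy and transition classes. They do not compare with the known-transition regret.

**RL with adversarial losses.** For tabular MDPs the optimal regret is $\widetilde\Theta(\sqrt{HSAK})$ under known transition (Zimin & Neu, 2013). Under unknown transition, the bound $\widetilde O(HS\sqrt{AK})$ of Jin et al. (2020) was recently improved in $S$ by Kulkarni et al. (2026). Li & Tsuchiya (2026b) and Zhang (2026) then reached the optimal $\widetilde O(H\sqrt{SAK})$. These tabular algorithms are built for unstructured losses.

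**Ideas we build on.** Sending uncertain transitions to an absorbing state goes back to Kearns & Singh (2002), and Kidambi et al. (2020) use it for pessimism. Li & Tsuchiya (2026b) truncate edges whose relative error is large. Determinant doubling is from Abbasi-Yadkori et al. (2011), and cancelling a bias by negative regret appears in Lee et al. (2020). Schneider & Zimmert (2023) use rejection to fix the distribution seen by a bandit learner. Our filter is modelled on recursive residuals (Brown et al., 1975), and two proofs use the online Newton step identity (Hazan et al., 2007). The lower bound uses secret sharing (Shamir, 1979) and experts in the style of Ben-David et al. (2009).

## 3 Preliminaries

**Episodic adversarial MDPs.** The $S$ states form disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and there are $A$ actions. An *edge* of layer $h$ is a triple $e=(s,a,s')$ with $s\in\mathcal S_h$ and $s'\in\mathcal S_{h+1}$. We write $P(e)=P(s'|s,a)$. Policies may be randomized and may depend on earlier states and actions of the episode.

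The learner knows a set $\mathcal L$ of functions from state-action pairs to $[0,1]$. The adversary fixes $\ell_1,\dots,\ell_K\in\mathcal L$ in advance. In episode $k$ the learner executes a policy $\pi_k$ and sees its trajectory and the losses along it. Let $V^{P,\pi}(\ell)$ be the expected total loss of $\pi$, and let $\pi^*$ be the best fixed policy. Then

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^{P,\pi_k}(\ell_k)-V^{P,\pi^*}(\ell_k)\big).$$

**Linear mixture MDPs.** We use the normalization of Zhao et al. (2023).

**Definition 1.** *The transition is a $B$-bounded linear mixture if $P(e)=\langle\phi(e),\theta_h^*\rangle$ for every edge of layer $h$. Here $\phi(e)\in\mathbb R^d$ is known with $\|\phi(e)\|_2\le1$, and $\theta_h^*$ is unknown with $\|\theta_h^*\|_2\le B$.*

Edges with $\phi(e)=0$ are never taken, and our algorithm ignores them.

**Known transition.** A *subkernel* $Q$ gives nonnegative weights to edges, with $\kappa(s,a):=1-\sum_{s'}Q(s'|s,a)\ge0$. After the loss at $(s,a)$ is incurred, the episode *exits* with probability $\kappa(s,a)$. Let $V^{Q,\pi}(\ell)$ be the expected loss until the episode ends, and let $X^{Q,\pi}$ be the probability of an exit. In the known MDP $(Q,c)$ an exit costs $c\in[-H,3H]$, so $\pi$ has value

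$$W(\pi,\ell)=V^{Q,\pi}(\ell)+cX^{Q,\pi}.$$

Up to an additive constant, this is an ordinary MDP with losses in $[0,1]$. It suffices to add $O(H)$ dummy states and $4H$ final layers that charge $H+c\,\mathbb I\{\text{exit}\}$ in total.

**Definition 2.** *Let $R$ be nonnegative and $\delta\in(0,1/2)$. The class $\mathcal L$ has known-transition regret $R$ if for every $(Q,c)$ and $n\le K$ there is a bandit-feedback algorithm $\mathrm{Base}(Q,c,n)$ with the following property. For all $\ell_1,\dots,\ell_n\in\mathcal L$ and every policy $\pi$, with probability at least $1-\delta$ its policies $\hat\pi_i$ satisfy*

$$\sum_{i\le t}\big(W(\hat\pi_i,\ell_i)-W(\pi,\ell_i)\big)\le R(n)\qquad\text{for all }t\le n.$$

**Notation.** Put

$$G=\max_{s,a}\sum_{s'}\|\phi(s,a,s')\|_2,\qquad L=\lceil\ln(4BGHK/\delta)\rceil,\qquad D=dHL.$$

We have $1/B\le G\le S$, and $G\le2d$ under the normalization of Zhou et al. (2021). The notation $O(\cdot)$ hides absolute constants. In our general bounds, a tilde hides powers of $L$ and never hides $\ln A$.

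## 4 Algorithm

Algorithm 1 combines an estimator (Section 4.1), two models built from it (Section 4.2), and a filter (Section 4.3). For a sufficiently small absolute constant $c_0$, its parameters are

$$\gamma=\frac{\varepsilon}{2H},\qquad \rho=\frac{c_0\gamma}{D^2},\qquad \lambda=\sqrt{\frac n{dL}}+\frac4{\rho^2},\qquad \Gamma=\frac{1200K}{Dn}.$$

---

**Algorithm 1** Optimism, Pessimism and Imaginary Episodes (OPIE)

**Input:** Base, $\varepsilon\in(0,1]$, and an integer $1\le n\le K/D$.

**Phase 1** (episodes $1,\dots,Dn$). Repeat the following epoch.

1. Take a snapshot of the estimator and build $Q$ and $Q^+$.
2. If $s_0$ is unsafe, play $\pi^U$ throughout the epoch. Otherwise start a fresh $\mathrm{Base}(Q^+,-H,n)$ and a fresh filter with target $Q^+$. When Base proposes $\hat\pi$, play $\hat\pi^\sharp$ and filter the episode.
3. Update the estimator after every real episode. End the epoch after $n$ episodes, or once $\prod_h\det M_{k,h}$ exceeds twice its snapshot value.

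**Phase 2** (remaining episodes). Take a last snapshot and build $Q$. Play the proposals of $\mathrm{Base}(Q,3H,K)$, through a fresh filter with target $Q$.

---

### 4.1 Confidence Sets

Let $\Theta_h$ be the convex set of parameters of norm at most $B$ that define a valid transition on layer $h$. Start from any $\theta_{1,h}\in\Theta_h$ and $M_{1,h}=B^{-2}I$, and put $\beta=4\sqrt{dL}$. For edges of layer $h$ define

$$\bar P_k(e)=\langle\phi(e),\theta_{k,h}\rangle,\qquad w_k(e)=\beta\|\phi(e)\|_{M_{k,h}^{-1}},\qquad P_k^+(e)=\bar P_k(e)+w_k(e).$$

Suppose episode $k$ takes the edge $e_{k,h}$ out of $(s_{k,h},a_{k,h})$. Summing over all edges out of that pair, set

$$F_{k,h}=\sum_e\frac{\phi(e)\phi(e)^\top}{P_k^+(e)},\qquad M_{k+1,h}=M_{k,h}+F_{k,h},\qquad f_{k,h}=\frac{\phi(e_{k,h})}{P_k^+(e_{k,h})}.$$

Then $\theta_{k+1,h}$ is the projection of $M_{k+1,h}^{-1}(M_{k,h}\theta_{k,h}+f_{k,h})$ onto $\Theta_h$ in the $M_{k+1,h}$-norm.

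**Lemma 1.** *Always $\ln(\det M_{k,h}/\det M_{1,h})\le2dL$. With probability at least $1-\delta$, $\|\theta_{k,h}-\theta_h^*\|_{M_{k,h}}\le\beta$ for all $k$ and $h$.*

The uncertainty of a pair is $u_k(s,a)=\sum_e w_k(e)^2/P_k^+(e)$, summed over its edges.

### 4.2 Optimistic and Pessimistic Models

Fix a snapshot and drop the index $k$. An edge is *resolved* if $w(e)\le\rho\bar P(e)$. Define

$$\omega(s,a)=\min\{1,\lambda u(s,a)\},\qquad Q(e)=(1-\omega(s,a))\,\bar P(e)\,\mathbb I\{e\text{ resolved}\}.$$

Uncertain policies exit more often under $Q$, so $(Q,3H)$ is pessimistic.

Phase 1 needs an exit reward of order $\Gamma H$, but Base accepts only $H$. We therefore amplify the exit probability instead. Let $U(s)$ be the largest probability of exiting from $s$ under $Q$, attained by a Markov policy $\pi^U$. Call $s$ *safe* if $U(s)\le1/\Gamma$. For safe $s$ let

$$b(s,a)=\kappa(s,a)+\sum_{s'\text{ unsafe}}Q(s'|s,a)U(s')\le U(s),$$

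and define

$$Q^+(s'|s,a)=(1-\Gamma b(s,a))\,Q(s'|s,a)$$

when $s$ and $s'$ are both safe. Otherwise $Q^+(s'|s,a)=0$. The policy $\pi^\sharp$ follows $\pi$ until it first meets an unsafe state, and follows $\pi^U$ from then on.

### 4.3 Imaginary Episodes

Let the target $Q'$ be $Q$ or $Q^+$. At a pair $(s,a)$ in layer $h$, an *outcome* is a resolved edge out of $(s,a)$ or the symbol $\star$. Its ideal law is

$$q(e)=(1-\gamma)\bar P(e),\qquad q(\star)=1-\sum_eq(e)\ge\gamma.$$

Let $g(e)\in\mathbb R^{dH}$ equal $\beta\sqrt D\,M_h^{-1/2}\phi(e)/\bar P(e)$ on block $h$ and zero elsewhere. Set $g(\star)=-\sum_eq(e)g(e)/q(\star)$, so that $\mathbb E_qg=0$.

A fresh filter draws $v\sim\mathcal N(0,I_{dH})$ and sets $\Lambda=I$. The imaginary episode copies the real one until it exits or is discarded. While it is live, each real edge $e$ is processed as follows.

1. If $e$ is resolved, set $o=e$ with probability $(1-\gamma)/\max\{1-\gamma,\,1+v^\top g(e)\}$. In all other cases set $o=\star$.
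2. Update $\Lambda\leftarrow\Lambda+g(o)g(o)^\top$, and then $v\leftarrow v+\Lambda^{-1}g(o)$.
3. If $o=e$, continue with probability $Q'(e)/\bar P(e)$ and exit otherwise. If $o=\star$, discard with probability $\gamma/q(\star)$ and exit otherwise. After an exit in layer $h$, discard with probability $1-(1-\gamma)^{H-1-h}$.

An episode that is not discarded is shown to Base, with the losses on its imaginary part. After a discard, Base keeps its current proposal.

## 5 Analysis

### 5.1 Regret Upper Bound

**Theorem 1.** *Suppose $\mathcal L$ has known-transition regret $R$. For every MDP satisfying Definition 1, with probability $1-O(D\delta)$, OPIE guarantees*

$$\mathrm{Reg}(K)\le(1+\varepsilon)R(K)+O\left(D\,R(n)+HK\sqrt{\frac{dL}n}+\frac{H^2D^5K}{\varepsilon^2n}\right).$$

*Proof sketch.* By Lemma 2 below, each copy of Base keeps its guarantee. Phase 1 has $O(D)$ epochs, each costing about $R(n)$. Let $\Psi$ be the final uncertainty along $\pi^*$. Pessimism costs order $KH\Psi$ in Phase 2. Uncertainty essentially only decreases, so optimism has already earned order $Dn\,\Gamma H\Psi$, which is larger. What remains is the uncertainty along the learner's own trajectories, and a determinant argument bounds it. Appendix B gives the proof. □

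**Corollary 1.** *(a) If $R(n)=r\sqrt n$, a suitable $n$ gives*

$$\mathrm{Reg}(K)\le(1+\varepsilon)r\sqrt K+\widetilde O\big((d^{3/4}H\sqrt r+dH^{3/2})\sqrt K\big)+O\big(H^2D^5(D+r\sqrt d)/\varepsilon^2\big).$$

*The first two terms are at most $(1+2\varepsilon)r\sqrt K+\widetilde O(d^{3/2}H^2\sqrt K/\varepsilon)$.*

*(b) If $R(n)=rn^\alpha$ with $\alpha\in(1/2,1]$ and $L=O(\ln K)$, a suitable tuning gives $\mathrm{Reg}(K)\le(1+o(1))R(K)$ as $K\to\infty$.*

**Remark 1.** For unstructured losses, $r=\widetilde O(\sqrt{HSA})$. The regret is then $\widetilde O(\sqrt{HSAK}+d^{3/2}H^2\sqrt K)$ once $K\ge\mathrm{poly}(d,H)$, with no power of $S$ in the transition term. For losses linear in $m$ known features, the regret is $\widetilde O((mH+d^{3/2}H^2)\sqrt K)$. This is the case that Zhao et al. (2023) asked about. Appendix D identifies the base algorithms. Part (b) also applies to every tabular MDP, with $d\le S^2A$.

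**Remark 2.** The reduction only forwards the loss feedback. Theorem 1 therefore holds for any feedback whose value at step $h$ is determined by $\ell_k$ and the trajectory up to $(s_h,a_h)$, such as full information or graph feedback. It also holds for a restricted comparator class, because Definition 2 is used only at $\pi^*$.

#### 5.1.1 Bounding the Likelihood Ratio

A *run* is one copy of Base with its filter. Its *transcript* contains the random seed of Base and, for each live step, the pair $(s,a)$, its loss, the outcome $o$ and the coin tosses of step 3. It does not contain $v$. The *ideal* law of the transcript is obtained by drawing every outcome directly from $q$.

**Lemma 2.** *Suppose the snapshot satisfies the confidence bound of Lemma 1. For a run of at most $K$ episodes and any set $\mathcal B$ of transcripts,*

$$\mathbb P_{\rm real}(\mathcal B)\le21\,\mathbb P_{\rm ideal}(\mathcal B)+4\delta.$$

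**Remark 3.** Given $v$, each outcome is biased, and adding up these biases would give a factor exponential in $D$. The random initialization prevents this. To an observer who sees only the transcript, the current bias is approximately a centered Gaussian at every step.

### 5.2 Regret Lower Bound

**Theorem 2.** *Let $d\ge101$, $\sqrt d\le r\le d^{3/2}$, $K\ge d^6$ and $\delta\in(0,1/2)$. There are features with $H=2$, $S=4$, $B=2$, and a finite class $\mathcal L$, such that:*

*(a) $\mathcal L$ has known-transition regret $O(r\sqrt n\ln(K/\delta))$;*

*(b) every algorithm has expected regret $\Omega(d^{3/4}\sqrt{rK}/\ln K)$ for some $\theta^*$ and some losses in $\mathcal L$.*

*Proof sketch.* Each direction in which the transition can be probed is a door, and using a door without its key costs a toll. A learner who knows the transition needs few keys, even if the adversary changes them. A learner who does not know it must obtain about $d$ keys, or pay comparable tolls, before it can find a good door. Appendix C gives the proof. □

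**Corollary 2.** *Let $H=2$, $d\ge101$, $K\ge d^{11}$, $1\le r\le\sqrt K$ and $\delta=1/K$. Over all features and all loss classes with known-transition regret $\widetilde O(r\sqrt n)$, the largest minimax expected regret is*

$$\widetilde\Theta\big((r+d^{3/4}\sqrt r+d)\sqrt K\big).$$

*In particular, a bound $\widetilde O((r+d^{\,\nu})\sqrt K)$ holds for all loss classes if and only if $\nu\ge3/2$.*

**Remark 4.** Take $r=d$ in Theorem 2, with $K\ge d^{11}$. The regret is $\widetilde O(d\sqrt K)$ if the transition is known, and $\widetilde O(d\sqrt K)$ if the feedback is full information (Appendix C.4). With neither advantage it is $\widetilde\Theta(d^{5/4}\sqrt K)$.

## 6 Conclusions

We reduced adversarial linear mixture MDPs with any loss class to the known-transition problem. For $\sqrt K$ rates and constant horizon, the price of the reduction is optimal up to logarithms, and it includes an unavoidable interaction term.

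Several questions remain. Our filter needs an oblivious adversary, since an adversary who sees the discarded episodes can learn $v$. We do not claim that the dependence of the interaction term on $H$ is optimal, and the lower-order term is large. The hard class is artificial and has a very large action set, so it would be useful to know which loss classes avoid the interaction.

## A Auxiliary Lemmas

**Lemma 3** (cf. Beygelzimer et al., 2011). *Let $\xi_t\le1/\eta$ be martingale differences. With probability at least $1-\delta$, for all $T$,*

$$\sum_{t\le T}\xi_t\le\eta\sum_{t\le T}\mathbb E_{t-1}\xi_t^2+\frac{\ln(1/\delta)}\eta.$$

This time-uniform form follows from Ville's inequality and $\exp(x)\le1+x+x^2$ for $x\le1$. For adapted $a_t\in[0,1]$, it gives each of the following with probability at least $1-\delta$:

$$\sum a_t\le2\sum\mathbb E_{t-1}a_t+\ln\tfrac1\delta,\qquad \sum\mathbb E_{t-1}a_t\le2\sum a_t+4\ln\tfrac1\delta.$$

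**Proof of Lemma 1.** Fix $h$ and omit it. Let $\mu_k^2$ be the largest eigenvalue of $M_k$. Since $P_k^+(e)\ge\|\phi(e)\|_2/\mu_k$, we have $\|F_k\|\le G\mu_k$, and so $\mu_{k+1}\le\mu_k+G$. Thus $\det M_k/\det M_1\le(1+BGK)^{2d}$, which is the first claim.

Below, $\mathbb E$ is conditional on the history up to $(s_{k,h},a_{k,h})$. Note that $\mathbb Ef_k=F_k\theta^*$. Put

$$\xi_k=f_k-\mathbb Ef_k,\qquad Z_k=\|\theta_k-\theta^*\|_{M_k}^2,\qquad y_k=M_{k+1}^{-1}M_k(\theta_k-\theta^*).$$

Before projection, the new error is $y_k+M_{k+1}^{-1}\xi_k$. Also,

$$Z_k=y_k^\top M_{k+1}M_k^{-1}M_{k+1}y_k\ge\|y_k\|_{M_{k+1}}^2+y_k^\top F_ky_k.$$

Projection does not increase the error, so

$$Z_{k+1}\le Z_k-y_k^\top F_ky_k+2y_k^\top\xi_k+\|\xi_k\|_{M_{k+1}^{-1}}^2.$$

Suppose $Z_k\le\beta^2$. Then $P\le P_k^+$, and hence $\mathbb E\xi_k\xi_k^\top\preceq F_k$. Moreover $\|\xi_k\|_{M_k^{-1}}\le2/\beta\le1$ and $\|y_k\|_{M_k}\le\beta$, so $|y_k^\top\xi_k|\le2$. Finally,

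$$\mathbb E\|\xi_k\|_{M_{k+1}^{-1}}^2\le\operatorname{tr}(M_{k+1}^{-1}F_k)\le\ln(\det M_{k+1}/\det M_k).$$

Stop at the first $k$ with $Z_k>\beta^2$. Apply Lemma 3 at confidence $\delta/(2H)$ to $2y_k^\top\xi_k$ with $\eta=1/4$, and to $\|\xi_k\|_{M_{k+1}^{-1}}^2$. Since $Z_1\le4$, up to and including the stopping time,

$$Z_k\le4+4L+4dL+L<\beta^2.$$

So the process never stops. A union bound over $h$ finishes the proof. □

**Lemma 4.** *On the event of Lemma 1, $|P(e)-\bar P_k(e)|\le w_k(e)$, and:*

*(a) If $k\le k'$, then $u_{k'}\le4u_k$. If also $\prod_h\det M_{k',h}\le2\prod_h\det M_{k,h}$, then $u_k\le8u_{k'}$.*

*(b) $\sum_{k,h}\min\{1,u_k(s_{k,h},a_{k,h})\}\le4\beta^2D$.*

*Proof.* The first claim is Cauchy–Schwarz. It gives $(P+w_k)/2\le P_k^+\le2(P+w_k)$. Thus $u_k$ is within a factor 2 of $\sum_e w_k^2/(P+w_k)$. Each summand is increasing in $w_k$, and it at most doubles when $w_k$ is multiplied by $\sqrt2$. We have $w_{k'}\le w_k$. The determinant condition implies $M_{k',h}\preceq2M_{k,h}$, and hence $w_k\le\sqrt2w_{k'}$. This proves (a).

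For (b), note that $u_k(s_{k,h},a_{k,h})=\beta^2t$ with $t=\operatorname{tr}(M_{k,h}^{-1}F_{k,h})$. Moreover,

$$\min\{1,t\}\le2\ln(1+t)\le2\ln(\det M_{k+1,h}/\det M_{k,h}).$$

Sum over $k,h$ and apply Lemma 1. □

## B Omitted Analysis of the Regret Upper Bound

### B.1 Proof of Lemma 2

Let $\Delta\in\mathbb R^{dH}$ have blocks $M_h^{1/2}(\theta_h^*-\theta_h)/(\beta\sqrt D)$. Then $\|\Delta\|^2\le1/L$. For resolved edges $e$ and all outcomes $o$,

$$P(e)=\bar P(e)(1+\Delta^\top g(e)),\qquad\|g(e)\|\le\rho\sqrt D,\qquad\|g(o)\|\le c_0D^{-3/2}.$$

Index the live steps by $t=1,\dots,T$, where $T\le HK$. Let $v_t,\Lambda_t$ be the values before step $t$, and let $g_t$ be the vector $g(o_t)$ of that step. Put

$$z_t=\Delta-v_t,\qquad Y_t=\|z_t\|_{\Lambda_t}^2,\qquad x_t=z_t^\top g_t.$$

Since $z_{t+1}=z_t-\Lambda_{t+1}^{-1}g_t$,

$$Y_{t+1}=Y_t+x_t^2-2x_t+g_t^\top\Lambda_{t+1}^{-1}g_t.$$

The last term is at most $\ln(\det\Lambda_{t+1}/\det\Lambda_t)$. Therefore

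$$Y_{t+1}\le Y_1+\sum_{i\le t}(x_i^2-2x_i)+\ln\det\Lambda_{t+1},\tag{1}$$

and $\ln\det\Lambda_{t+1}\le dH\ln(1+HK)\le D$.

**Step 1: one outcome.** Suppose $Y_t\le17D$, and put $\zeta=24c_0/D$. Since $\Lambda_t\succeq I$, both $z_t$ and $v_t$ have norm at most $6\sqrt D$. Thus $x(o):=z_t^\top g(o)$ satisfies $|x|\le\zeta$, and $|v_t^\top g(e)|\le\zeta\gamma/4$. In particular, the maximum in step 1 of the filter equals $1+v_t^\top g(e)$.

Let $p$ be the real law of $o_t$ given $v_1$ and the transcript so far. Then

$$\frac{p(e)}{q(e)}=\frac{1+\Delta^\top g(e)}{1+v_t^\top g(e)}=1+\frac{x(e)}{1+v_t^\top g(e)}.$$

Write $p/q=1+x+y$ on all outcomes, and let $\sigma_t^2=\mathbb E_qx^2$. The display gives $|y(e)|\le(\zeta\gamma/2)|x(e)|$. Since $\mathbb E_qx=0$, also $\mathbb E_qy=0$. Together with $q(\star)\ge\gamma$, this gives $|y(\star)|\le\zeta\sigma_t/2$. Hence

$$|x|,|y|\le\zeta,\qquad\mathbb E_qy^2\le\zeta^2\sigma_t^2.\tag{2}$$

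By (2), both $\mathbb E_px=\sigma_t^2+\mathbb E_qxy$ and $\mathbb E_px^2$ equal $\sigma_t^2(1+O(\zeta))$. For small $c_0$, Taylor expansion gives

$$\mathbb E_p\exp\Big(\frac{x^2}4-\frac x2\Big)=1-\frac{\sigma_t^2}2+\frac{3\sigma_t^2}8+O(\zeta\sigma_t^2)\le\exp\Big(-\frac{\sigma_t^2}{16}\Big).\tag{3}$$

Next, the inequality $\ln(1+a)\le a-a^2/2+a^3/3$ gives

$$\ln(p/q)\le x-x^2/2+\xi,\qquad\xi:=y-xy+|x+y|^3/3.\tag{4}$$

Using $\mathbb E_py=\mathbb E_q[y(x+y)]$, $p\le2q$ and (2), we obtain

$$|\xi|=O(\zeta),\qquad\mathbb E_p\xi=O(\zeta\sigma_t^2),\qquad\mathbb E_p\xi^2=O(\zeta^2\sigma_t^2).\tag{5}$$

**Step 2: a good event.** Let $\varphi_t$ be the density of $\mathcal N(0,\Lambda_t^{-1})$. Stop all sums at the first $t$ with $Y_t>17D$. Each statement below holds with real probability at least $1-\delta$.

1. $Y_1\le12D$. This follows from the chi-square tail bound $\|v_1\|^2\le2dH+3L$.
2. $\ln(\varphi_1(v_1)/\varphi_1(z_1))=\|\Delta\|^2/2-\Delta^\top v_1\le2$. This is a Gaussian tail bound.
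3. $\sum_{i\le t}(x_i^2-2x_i+\sigma_i^2/4)\le4L$ for all $t$. This follows from (3) and Ville's inequality.
4. $\sum_t\xi_t\le O(\zeta)(\sum_t\sigma_t^2+L)$. This follows from (5) and Lemma 3 with $\eta=\Theta(1/\zeta)$.

Call their intersection $\mathcal E$. On $\mathcal E$, (1) gives $Y_{t+1}+\sum_{i\le t}\sigma_i^2/4\le17D$. So the sums are never stopped, and $\sum_t\xi_t=O(\zeta D)\le1$ for small $c_0$. By (4) and (1),

$$\sum_t\ln\frac{p_t(o_t)}{q_t(o_t)}\le1+\frac{Y_1-Y_{T+1}+\ln\det\Lambda_{T+1}}2=1+\ln\frac{\varphi_{T+1}(z_{T+1})}{\varphi_1(z_1)}.$$

**Step 3: integrating out $v_1$.** Apart from the outcomes, every entry of the transcript has the same conditional law in the real and ideal processes. So the real law of (transcript, $v_1$) has density $\varphi_1(v_1)\prod_tp_t(o_t)/q_t(o_t)$ with respect to the product of $\mathbb P_{\rm ideal}$ and Lebesgue measure. On $\mathcal E$, this density is at most $\exp(3)\,\varphi_{T+1}(z_{T+1})$.

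For a fixed transcript, $T$ and all $g_t$ and $\Lambda_t$ are fixed. Hence

$$z_{T+1}=\Delta-v_1-\sum_t\Lambda_{t+1}^{-1}g_t$$

is a translate of $-v_1$, and $\int\varphi_{T+1}(z_{T+1})\,dv_1=1$. It follows that $\mathbb P_{\rm real}(\mathcal B\cap\mathcal E)\le\exp(3)\,\mathbb P_{\rm ideal}(\mathcal B)$. □

### B.2 Values in the Two Models

Fix a snapshot satisfying Lemma 1 and a loss function, which we omit from the notation. Define

$$\Psi(\pi)=\mathbb E^{P,\pi}\min\Big\{1,\sum_h\omega(s_h,a_h)\Big\}.$$

**Lemma 5.** *For every policy $\pi$,*

$$\frac{\Psi(\pi)}4-\frac1\lambda\le X^{Q,\pi}\le3\Psi(\pi)+\frac1\lambda,\qquad|V^{P,\pi}-V^{Q,\pi}|\le3HX^{Q,\pi}+\frac{4H}\lambda.$$

*Proof.* Fix $(s,a)$. Resolved edges have $P^+\le2\bar P$, and unresolved edges have $P^+\le2w/\rho$. Therefore

$$\sum_{\rm res}\frac{(P-\bar P)^2}{\bar P}\le2u,\qquad\sum_{\rm unres}|P-\bar P|\le\frac{2u}\rho,\qquad\sum_{\rm unres}P\le\frac{4u}{\rho^2}\le\lambda u.$$

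Define $P'$ like $Q$, with $P$ in place of $\bar P$. Its one-step exit probability $\kappa'$ lies in $[\omega,2\omega]$. Regard the rows of $P'$ and $Q$ as distributions that include the exit. They coincide if $\omega=1$. Otherwise $u=\omega/\lambda$, and since $\kappa\ge\omega$,

$$\chi^2(P'\|Q)\le2u+\frac{(2u/\rho)^2}\omega\le\frac{3\omega}\lambda\le\frac{3\kappa'}\lambda.$$

Write $X'=X^{P',\pi}=\mathbb E^{P',\pi}\sum_h\kappa'(s_h,a_h)$. By the chain rule, the KL divergence between the two trajectory laws is at most $3X'/\lambda$. By Pinsker's inequality, their total variation distance is at most

$$\sqrt{3X'/(2\lambda)}\le X'/2+1/\lambda.$$

A $P'$-episode is a truncated $P$-episode, so $|V^{P,\pi}-V^{P',\pi}|\le HX'$. Consequently,

$$|X^{Q,\pi}-X'|\le\frac{X'}2+\frac1\lambda,\qquad|V^{P,\pi}-V^{Q,\pi}|\le H\Big(\frac{3X'}2+\frac1\lambda\Big).\tag{6}$$

The first inequality gives $X'\le2X^{Q,\pi}+2/\lambda$, which proves the value bound.

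Now let $P''=(1-\omega)P$. Its exit probability is

$$X''=\mathbb E^{P,\pi}\Big[1-\prod_h(1-\omega(s_h,a_h))\Big]\in[\Psi/2,\Psi].$$

Since $P'\le P''$ and $\kappa'\le2\omega$, we have $X''\le X'\le2X''$. Substituting into (6) proves the remaining claim. □

**Lemma 6.** *If $s_0$ is safe, then for every policy $\pi$,*

$$\tfrac\Gamma2X^{Q,\pi}\le X^{Q^+,\pi}\le2\Gamma X^{Q,\pi^\sharp},$$

$$V^{Q^+,\pi}\le V^{Q,\pi},\qquad V^{Q,\pi^\sharp}\le V^{Q^+,\pi}+HX^{Q^+,\pi}.$$

*Proof.* Run $\pi$ under $Q$, stopping early at an exit or on entering an unsafe state. By the definitions of $b$ and $U$,

$$\mathbb E\sum_hb(s_h,a_h)=X^{Q,\pi^\sharp}\ge X^{Q,\pi}.$$

Mark each visited pair independently with probability $\Gamma b$. Cutting the episode after its first marked pair produces a $Q^+$-episode. It exits exactly when there is a mark or an early stop.

The expected number of marks is $\Gamma X^{Q,\pi^\sharp}$. Each step stops early with probability $\kappa+\sum_{s'\text{ unsafe}}Q(s'|s,a)\le\Gamma b$. These two facts give the upper bound on $X^{Q^+,\pi}$.

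From a safe state $s'$, the expected remaining sum of $b$ is at most $U(s')\le1/\Gamma$. So the first mark is followed by at most one further mark in expectation. Thus $\Gamma X^{Q,\pi^\sharp}\le2\,\mathbb P(\text{some mark})$, which gives the lower bound.

Finally, the $Q^+$-episode is a truncation of a $Q$-episode of $\pi$, and also of one of $\pi^\sharp$. This gives both value bounds. □

### B.3 Proofs of Theorem 1 and Corollary 1

**Regret of one run.** Consider a run with horizon $m\in\{n,K\}$ and target $Q'$. Condition on the past, and assume that its snapshot satisfies Lemma 1. If the algorithm ends the run early, continue it hypothetically to $m$ episodes, extending the loss sequence within $\mathcal L$ if needed. Let $a_i=W(\hat\pi_i,\ell_i)-W(\pi^*,\ell_i)$ for its $i$th episode, so that $|a_i|\le5H$.

Under the ideal law, a live step is discarded with probability $\gamma$ and continues along $e$ with probability $(1-\gamma)Q'(e)$. So, whatever the past, an episode is kept with probability $p_0=(1-\gamma)^H\ge1/(1+\varepsilon)$. Given that it is kept, it has exactly the law of $(Q',\hat\pi_i)$.

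We may therefore draw the keep indicators $J_i$ in advance. Given them, Base faces a fixed sequence in $\mathcal L$. Definition 2 bounds all partial sums of $J_ia_i$ by $R(m)$. The maximal Azuma inequality bounds those of $(p_0-J_i)a_i$ by $O(H\sqrt{mL})$. Thus, with ideal probability at least $1-2\delta$,

$$\sum_{i\le t}a_i\le(1+\varepsilon)R(m)+O(H\sqrt{mL})\qquad\text{for all }t\le m.\tag{7}$$

This is a property of the transcript. By Lemma 2, it holds with real probability $1-O(\delta)$.

By Lemma 1, at most $3D$ epochs end by doubling. At most $D$ end by length, and one may be cut by the end of the phase. So with probability $1-O(D\delta)$, Lemma 1 holds and (7) holds for all runs.

**Phase 1.** Suppose $s_0$ is safe, and let $W$ be the value in $(Q^+,-H)$. Since $\Gamma\ge12$, Lemmas 5 and 6 give

$$W(\pi^*)\le V^{P,\pi^*}-\frac{H\Gamma}4X^{Q,\pi^*}+\frac{4H}\lambda\le V^{P,\pi^*}-\frac{H\Gamma}{16}\Psi(\pi^*)+\frac{H\Gamma}\lambda.$$

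For the executed policy $\pi_k=\hat\pi_k^\sharp$, they give

$$V^{P,\pi_k}\le W(\hat\pi_k)+5H\Gamma X^{Q,\pi_k}+\frac{4H}\lambda\le W(\hat\pi_k)+15H\Gamma\Psi(\pi_k)+\frac{6H\Gamma}\lambda.$$

So the regret of episode $k$ is at most

$$a_k+15H\Gamma\Psi(\pi_k)+\frac{7H\Gamma}\lambda-\frac{H\Gamma}{16}\Psi(\pi^*).\tag{8}$$

If $s_0$ is unsafe, then $X^{Q,\pi_k}\ge\max\{1/\Gamma,X^{Q,\pi^*}\}$. The regret of the episode is at most

$$H\le2H\Gamma X^{Q,\pi_k}-H\Gamma X^{Q,\pi^*}.$$

By Lemma 5, (8) then holds with $a_k=0$.

**Phase 2.** Let $\Psi_{\rm fin}$ belong to the last snapshot, and let $W$ be the value in $(Q,3H)$. Lemma 5 gives

$$V^{P,\pi_k}\le W(\pi_k)+\frac{4H}\lambda,\qquad W(\pi^*)\le V^{P,\pi^*}+18H\Psi_{\rm fin}(\pi^*)+\frac{10H}\lambda.$$

So the regret of episode $k$ is at most

$$a_k+18H\Psi_{\rm fin}(\pi^*)+\frac{14H}\lambda.\tag{9}$$

**Summing.** By Lemma 4(a), every snapshot of Phase 1 has $\Psi(\pi^*)\ge\Psi_{\rm fin}(\pi^*)/4$. The uncertainty terms for $\pi^*$ in (8) and (9) therefore sum to at most

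$$H\Psi_{\rm fin}(\pi^*)\Big(18K-\frac{Dn\Gamma}{64}\Big)\le0.$$

Within an epoch, Lemma 4(a) also gives $\omega\le8\lambda\min\{1,u_k\}$. By Lemmas 3 and 4(b), except with a further probability $\delta$,

$$\sum_{k\le Dn}\Psi(\pi_k)\le64\lambda\beta^2D+4L=O(\lambda dLD).$$

Combining this with (7), (8) and (9),

$$\mathrm{Reg}(K)\le(1+\varepsilon)R(K)+O\Big(DR(n)+DH\sqrt{nL}+H\sqrt{KL}+\frac{HK\lambda dL}n+\frac{HK}\lambda\Big).$$

Since $Dn\le K$, both square-root terms are at most $HK\sqrt{L/n}$. Substituting $\lambda$ proves Theorem 1. □

For Corollary 1(a), take $n=\lfloor K/\max\{D,r\sqrt d\}\rfloor$. If this is zero, the trivial bound $HK$ suffices. The second form is the AM–GM inequality.

For (b), take $n=\lceil K^{2/(2\alpha+1)}\rceil$ and $\varepsilon=1/\ln K$. The $O(\cdot)$ term is then $\widetilde O(K^{2\alpha/(2\alpha+1)})=o(K^\alpha)$. □

## C Omitted Analysis of the Regret Lower Bound

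### C.1 The Instance

Set

$$p=d-1,\qquad N=\Big\lceil\frac K{r\sqrt d}\Big\rceil\ge d^4,\qquad\tau=\frac r{\sqrt N}\le\frac12,\qquad\sigma=\frac1{\sqrt{pN}}.$$

Let $J=\lceil(2^{p+2}KN)^2/\delta\rceil$. Choose a finite field $\mathbb F$ larger than both $(10KJ^N)^{2^p}$ and $K^2(N+1)^K$.

The *doors* are the points $x\in\{\pm1\}^p$, identified with distinct elements of $\mathbb F$. A *table* $z$ is an $N$-tuple of polynomials over $\mathbb F$ of degree less than $K$. The *key* of door $x$ is $z(x)\in\mathbb F^N$. We use two facts:

- Distinct tables agree at fewer than $K$ doors.
- In a uniformly random table, the keys of any set of at most $K$ doors are independent and uniform.

An action is either an *attempt* $(x,y)$ with $y\in\mathbb F^N$, or a *query*, which is any map $f$ from tables to $\mathbb F$. Fix an injection $\iota:[N]\times\mathbb F\to[0,1/K]$. The class $\mathcal L$ contains one function $\ell_z$ for each table, with

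$$\ell_z(s_0,a)=\begin{cases}0,&a=(x,z(x)),\\ \tau+\iota(j,z(x)_j),&a=(x,y),\ y\text{ first differs from }z(x)\text{ at }j,\\ \tau+\iota(1,f(z)),&a=f.\end{cases}$$

Thus every failure costs a toll and reveals an index and one field element. The middle layer is $\{s^+,s^-\}$, with losses $0$ at $s^+$ and $1$ at $s^-$ for all actions.

For $\vartheta\in[-\sigma,\sigma]^p$, let

$$P(s^\pm|s_0,a)=\tfrac12\pm\langle x,\vartheta\rangle\in[\tfrac14,\tfrac34],$$

where $x=0$ for queries. Definition 1 holds with $\phi(s_0,a,s^\pm)=(\frac12,\pm\frac x{2\sqrt p})$ and $\theta_0^*=(1,2\sqrt p\,\vartheta)$. In the last layer, $\phi=\theta_1^*=(1,0,\dots,0)$.

### C.2 Proof of Theorem 2(a)

Given $(Q,c)$, the best actions in the middle layer are known. The value of a first action $a$ is therefore $\ell_k(s_0,a)+b(a)$, for a known $b(a)\in[-2,7]$. Round $b$ to multiples of $1/K$ and ignore $\iota$. This changes the regret by $O(1)$, and the value becomes

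$$b(a)+\tau\,\mathbb I\{a\notin Z_k\},\qquad Z_k=\{(x,z_k(x))\}_x.$$

Let $a_0$ minimize $b$, and call $a$ *cheap* if $b(a)\le b(a_0)+\tau$. All other actions are dominated by $a_0$. The values of cheap actions lie in an interval of length $2\tau$.

**Sampling.** Form $T=\lfloor n/N\rfloor$ blocks of $N$ episodes, and play $a_0$ in the remaining episodes. If $T=0$, the regret is at most $\tau n\le r\sqrt n$, so assume $T\ge1$.

Draw a uniformly random hash function $\mathbb F\to[J]$. With probability at least $1-\delta/4$, it is injective on the at most $2^pKN$ elements that occur in the adversary's keys. The *name* of a key is the list of hashes of its coordinates. We analyze the algorithm as if all comparisons of hashes were correct. The two versions coincide when there is no collision.

In one uniformly random episode of each block $t$, play the query that returns, for every door, the name of its key and the value of $b$ at that key. The field is large enough to encode this answer. Let $\hat Z_t$ be the set $Z_k$ of the sampled episode.

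**Experts.** For $1\le t_1\le t_2\le T$ and $i\le K$, expert $(t_1,t_2,i)$ recommends:

- $a_0$ in blocks $t\le t_1$;
- the element of $\hat Z_{t_1}$ with smallest $b$ in blocks $t_1<t\le t_2$;
- the $i$th element of $\hat Z_{t_1}\cap\hat Z_{t_2}$ afterwards.

Elements are ordered, and ties are broken, by door. A recommendation that is undefined or not cheap is replaced by $a_0$. The query answers determine the sampled value of every expert.

Fix a cheap action $a$. Let $t_1$ be the first block with $a\in\hat Z_t$. Let $t_2$ be the first later block with $a\in\hat Z_t\ne\hat Z_{t_1}$. Set either index to $T$ if it does not exist. For a suitable $i$, the sampled value of expert $(t_1,t_2,i)$ is at most that of $a$ in every block except $t_1$ and $t_2$. Indeed, before $t_1$ the action $a$ always pays the toll. Between $t_1$ and $t_2$, the expert's action has no larger $b$ and avoids the toll whenever $a$ does. After $t_2$, the expert recommends $a$ itself.

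We use Theorem 1 of Altschuler & Talwar (2018). For $M$ experts and $T$ rounds of oblivious losses in $[0,1]$, it gives an algorithm whose regret and number of switches are both $O(\sqrt{T\ln M\ln(1/\delta')})$ with probability $1-\delta'$. Apply it, conditionally on the samples, to the rescaled sampled values, with $M\le K^3$ and $\delta'=\delta/(4T)$. Padding with zero losses and a union bound make it valid for all prefixes.

Let $a_t$ be the resulting *target* in block $t$. It is determined before that block is sampled. Apply Azuma's inequality, with a union bound over the best cheap actions of the $T$ prefixes. Playing the targets would then have regret $O(\tau N\sqrt T\ln(K/\delta))$ on every prefix of complete blocks. An incomplete block adds at most $2\tau N$. Each expert changes its recommendation at most twice, so the target changes $O(\sqrt T\ln(K/\delta))$ times.

**Playing a target.** A target other than $a_0$ is a key at a door $x$, known only by its name. Maintain the longest known prefix of this key. Among the attempts $(x,y)$ that extend it, play one with smallest $b$. Its value exceeds the target's only if the target lies in $Z_k$ and the attempt fails, and then by at most $\tau$.

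A failed attempt reveals a prefix $(y_1,\dots,y_{j-1},z_k(x)_j)$ of the current key. The name shows whether this is a prefix of the target. If the target lies in $Z_k$, it is one, and it is longer than the prefix held. So each new target costs at most $\tau N$ extra.

The queries cost $O(T)$ in total, and $T\le r\sqrt d\le r\sqrt n$. Since $\tau N\sqrt T\le r\sqrt n$, the regret is $O(r\sqrt n\ln(K/\delta))$. □

### C.3 Proof of Theorem 2(b)

Draw $z$ uniformly and set $\ell_k=\ell_z$ for all $k$. Independently, draw the coordinates of $\vartheta$ i.i.d. from $\mathcal N(0,\sigma^2)$ conditioned on $[-\sigma,\sigma]$. We may assume that the learner is deterministic.

Let $n_f$ be the number of episodes that pay the toll. Let $n_o$ be the number of distinct doors opened with the correct key. Let $x_k$ be the door used in episode $k$, or $0$ for a query. Then

$$\mathbb E\,\mathrm{Reg}(K)\ge\tau\,\mathbb En_f+\sum_k\mathbb E\big[\|\vartheta\|_1-\langle x_k,\vartheta\rangle\big],\tag{10}$$

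and every term is nonnegative.

**Step 1: each key takes $N$ failures.** Condition on $\vartheta$ and on the uniform variables that generate the transitions. The interaction is then determined by the sequence of responses at $s_0$. The *pattern* of this sequence records, for each episode, either success or the revealed index. There are at most $(N+1)^K$ patterns.

A pattern with $m$ failures admits at most $|\mathbb F|^m$ response sequences. A response sequence that opens $n_o$ doors fixes their keys, so it has probability at most $|\mathbb F|^{-Nn_o}$. Therefore

$$\mathbb P(Nn_o>n_f)\le\frac{(N+1)^K}{|\mathbb F|}\le\frac1{K^2},\qquad\text{and so}\qquad\mathbb En_o\le\frac{\mathbb En_f}N+\frac1K.$$

**Step 2: information about $\vartheta$.** Let $Y_k$ be the middle state of episode $k$, and let $\mathcal I=I(\vartheta;Y_{1:K}\mid z)$. For any predictors $\hat p_k$ that depend only on $z$ and $Y_{<k}$,

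$$\mathcal I\le\mathbb E\sum_k\ln\frac{P(Y_k|s_0,a_k)}{\hat p_k(Y_k)},$$

where $a_k$ is the first action of episode $k$.

In episodes with a correct key, use Laplace's add-one rule, separately for each door. Its log-loss regret against any fixed Bernoulli law is at most $\ln(K+1)$ on every sequence. These episodes contribute at most $n_o\ln(K+1)$.

In the other episodes, use the posterior predictive law. The posterior density of $\vartheta$ is $\exp(-\|\vartheta\|^2/2\sigma^2)$ times a log-concave function. For such a density, the inequality of Brascamp & Lieb (1976) gives $\operatorname{Var}\langle x,\vartheta\rangle\le\sigma^2\|x\|^2\le1/N$. Bounding KL by $\chi^2$, each such episode contributes at most $6/N$ in conditional expectation. With Step 1,

$$\mathcal I\le\frac{\mathbb En_f}N\big(\ln(K+1)+6\big)+1.\tag{11}$$

**Step 3: two cases.** If $\mathcal I>p/50$, then (10) and (11) give regret

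$$\Omega(\tau Nd/\ln K)=\Omega(dr\sqrt N/\ln K).$$

Suppose instead that $\mathcal I\le p/50$. For fixed $x$, the variable $\langle x,\vartheta\rangle$ is centered and sub-Gaussian with variance proxy $p\sigma^2$. Also $I(\vartheta;x_k)\le\mathcal I$, because $z$ is independent of $\vartheta$. The Donsker–Varadhan inequality, as used by Russo & Zou (2016), gives

$$\mathbb E\langle x_k,\vartheta\rangle\le\sigma\sqrt{2p\mathcal I}\le0.2\,p\sigma.$$

On the other hand, $\mathbb E\|\vartheta\|_1\ge0.4\,p\sigma$. So (10) gives regret at least $0.2K\sqrt{p/N}$.

Since $N=\Theta(K/(r\sqrt d))$, both cases give $\Omega(d^{3/4}\sqrt{rK}/\ln K)$. □

### C.4 Proofs of Corollary 2 and Remark 4

The upper bound is Corollary 1(a) with $\varepsilon=1$. Its last term is absorbed because $K\ge d^{11}$, and the failure event contributes $\widetilde O(d)$.

For the lower bound there are three ranges.

- If $\sqrt d\le r\le d^{3/2}$, use Theorem 2.
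- If $r>d^{3/2}$, use a $\lceil r^2\rceil$-armed bandit at $s_0$. Its regret is $\widetilde\Theta(r\sqrt K)$ (Auer et al., 2002).
- If $r<\sqrt d$, set all losses at $s_0$ to zero, so that $R=0$, and take $\sigma^2=1/(300K)$. Using the posterior predictor in every episode gives $\mathcal I\le6Kp\sigma^2=p/50$. Step 3 then gives $\Omega(d\sqrt K)$.

The exponent $\nu=3/2$ suffices by the AM–GM inequality. For $1\le\nu<3/2$, the choice $r=d^{\,\nu}$ gives regret $\widetilde\Omega(d^{3/4+\nu/2}\sqrt K)$, and $3/4+\nu/2>\nu$. Smaller $\nu$ then fail as well.

For Remark 4, suppose the feedback is full information. Run the experts of Appendix C.2 with blocks of one episode, and play the targets directly. This gives known-transition regret $\widetilde O(\sqrt n)$. Remark 2 and Corollary 1(a) then give $\widetilde O(d\sqrt K)$ under unknown transition. □

## D Computation and Base Algorithms

Apart from calls to Base, OPIE performs convex quadratic projections, matrix operations in dimension $dH$, and one dynamic program per snapshot. Its overhead per episode is polynomial in $S,A,d,H$.

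For unstructured losses, run the algorithm of Jin et al. (2020) on the padded MDP of Section 3, with the confidence set replaced by the known transition. The transition error terms vanish, leaving high-probability regret $\widetilde O(\sqrt{HSAn})$. Here the logarithms include $\ln(SA)$.

Now suppose $\ell_k(s,a)=\langle\psi(s,a),\mu_k\rangle$ for known $\psi\in\mathbb R^m$. The value of $\pi$ in $(Q,c)$ is linear in the known vector

$$\Big(\mathbb E^{Q,\pi}\sum_h\psi(s_h,a_h),\ X^{Q,\pi}\Big)\in\mathbb R^{m+1}.$$

The total loss of an episode is an unbiased observation of this value and has size $O(H)$. Apply GeometricHedge.P (Bartlett et al., 2008), in the version of Lee et al. (2021) that allows bounded noise. For $M$ actions in dimension $m+1$ and losses of size at most one, it has high-probability regret $O(\sqrt{mn\ln(Mn/\delta)})$. A net with $M=n^{O(m)}$ gives $R(n)=\widetilde O(mH\sqrt n)$.

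In both examples, the uniformity over $t\le n$ in Definition 2 follows by padding with zero losses and taking a union bound.
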